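\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}

\title{How much Leviathan does {\it homo-felix} need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The happiness of a {\it homo-felix} combines her payoff, her status and the happiness of her neighbors, for whom she cares as much as suits her. The authors of this model suggest that such individuals need no Leviathan once their well-being is high enough. This paper determines how much enforcement they do need, on an arbitrary network. We assume that each individual's concern for others, friendly or spiteful, adds up to at most $1-\delta$. Enforcement is the average fine per unit of harm that makes efficient outcomes equilibria in all games among neighbors; for selfish individuals it equals one. We prove that its minimum over all statuses and all ways of trading payoff against concern converges, as the population grows and then $\delta\to0$, to the least fraction of links that must be cut to divide the network into communities of bounded size. For every finite network and every $\delta$, we determine the minimum up to absolute constant factors. It is of order $\delta^{1/(d+1)}$ on large $d$-dimensional lattices, and it tends to $1-2/k$ on random $k$-regular networks. The proofs turn the feedback loops of happiness into a random partition of the population.
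\end{abstract}

\begin{quote}
And covenants, without the sword, are but words, and of no strength to secure a man at all.

\rightline{[Thomas Hobbes, Leviathan, 1651]}
\end{quote}

Hobbes held that peace among self-interested people requires a sovereign who punishes. People who care for one another should need less punishment, and one would like to know how much less. Princepe, Mazzarisi, Ak\c{c}ay, Levin and Marsili~\cite{PMALM} have proposed a model in which this can be asked precisely. Their {\it homo-felix} derives happiness from the happiness of her neighbors, and chooses her concern for them so as to be as happy as possible. After studying two-player games and fully connected populations, they suggest that a rise in general well-being can take the place of the rule of law.

The suggestion is plausible because concern is passed on. Whoever cares for a neighbor's happiness also cares, indirectly, for everyone that neighbor cares for. Overlapping circles of affection might therefore hold together a population of any size, with no borders anywhere.

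This paper shows that, when each individual's total concern is bounded by $1-\delta$, overlapping circles can do essentially what closed communities can do and no more. We ask for the smallest average fine that sustains efficient behavior, under the most favorable statuses and the most favorable trade-offs between payoff and concern. In the limit of a large population followed by $\delta\to0$, it equals the fraction of links that run between communities, in the best division of the network into communities of bounded size. So the Leviathan can be made negligible if and only if this fraction can. Away from the limit, a formula that balances the borders of communities against their size gives the answer within absolute constants. Neither result assumes anything about the network, and both allow for spite.

We then consider a prisoner's dilemma with no fines at all, and find that the same fraction limits mutual help. We also ask what status alone can achieve. On networks of bounded degree, for $\delta\le1/2$ and for games in which defection never benefits a neighbor, suitably {\it unequal} statuses come within a degree-dependent factor of the optimum, with one particular trade-off shared by everyone. By contrast, individuals who must treat all their neighbors alike need about two thirds of the full fine on a large cubic lattice, whatever their statuses.

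We review earlier work, give the definitions and the general results, and illustrate them on several networks. The longer arguments are in the Appendix.

\section{Earlier work on order without enforcement}

Olson~\cite{Olson} argued that voluntary collective action fails in large groups. Ostrom~\cite{Ostrom} documented many groups that do govern themselves, and put clearly defined boundaries first among the features they share. In Dixit's model of trade~\cite{Dixit}, reputation supports honesty only between nearby partners, and larger economies need an external enforcer. Tilman, Dixit and Levin~\cite{TDL} study public goods when people care for the members of their own group. There the groups are part of the model. Here boundaries appear as a consequence of the theorems.

Utilities that depend on the utilities of others have a long history, and Bergstrom~\cite{Bergstrom} treats the linear case. Ray and Vohra~\cite{RV} and Heifetz, Minelli and Polemarchakis~\cite{HMP} prove, under regularity conditions, that equilibria are Pareto optimal when actions affect others {\it only} through utilities. That hypothesis excludes the material harm which concerned Hobbes. Bourl\`es, Bramoull\'e and Perez-Richet~\cite{BBP} analyze transfers on a given network of altruism. Yu, Kempe and Vorobeychik~\cite{YKV} study the computational problem of modifying such a network to support a desired outcome. In evolutionary theory, the conditions for cooperation are expressed through relatedness~\cite{Hamilton} and, on networks, through random walks~\cite{Allen}. Both have counterparts below, although there is no selection in our setting.

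The results closest in form to ours concern a different problem. Hutchcroft, Rospuskova and Tamuz~\cite{HRT} show that selfish agents who communicate locally can nearly solve a coordination game exactly when the network splits into small communities with few links between them. Their converse turns any good outcome into a random partition, and our lower bounds follow the same plan with different tools. Their conversion loses a square root. Peretz and Kraizberg~\cite{PK} reduce the loss to a logarithmic factor, and prove that in that game it cannot be reduced to a constant. For {\it homo-felix} we shall find that the loss is at most a constant, and that it disappears in the limit.

Networks that split in this way are called hyperfinite~\cite{Elek}. The fraction of links that must be cut in other networks is studied by Lov\'asz~\cite{Lovasz}. Our first partition is built from Wilson's random forests~\cite{Wilson}, which have been used before to partition graphs~\cite{AGMQ}. Our second is built from the Poisson ensembles of Markov loops of Le Jan~\cite{LeJan}. The connected clusters of these ensembles~\cite{LL} can be too large for our purpose, so we assign individuals to single loops by random priority, a device borrowed from approximation algorithms~\cite{KT}.

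\section{The Leviathan: definitions}

A population $\N$ of $n$ individuals occupies the nodes of a simple undirected graph $G$ with $m\ge1$ links. The neighbors of $i$ form the set $\partial_i$, and $\langle\cdot\rangle$ denotes an average over links. A {\it game} gives each $i$ a finite set of strategies and a payoff $\pi_i(\mathbf s)\in[0,1]$ that depends only on her strategy and those of her neighbors. Following~\cite{PMALM}, happiness solves
\begin{equation}\label{eq:u}
u_i=[1-q_i(\vec p_i)]\,\pi_i(\mathbf s)+\sum_{j\in\partial_i}p_{i,j}u_j+h_i .
\end{equation}
A {\it society} specifies, for each $i$, a status $h_i\in\mathbb R$, a compact set $A_i\ni0$ of available attitudes $\vec p_i$, and a continuous cost $q_i:A_i\to[0,1)$ with $q_i(0)=0$.\footnote{Ref.~\cite{PMALM} also allows $q_i=1$, and then determines behavior by setting $q_i=1-\epsilon$ and letting $\epsilon\to0$. Our lower bounds do not depend on the values of $q_i$ and are continuous in the attitudes, so they cover this case as well.} The only further restriction is that
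\begin{equation}\label{eq:budget}
\sum_{j\in\partial_i}|p_{i,j}|\le1-\delta\qquad\text{for all }\vec p_i\in A_i ,
\end{equation}
where $\delta\in(0,1)$. The number $1-\delta$ is the parameter $\bar p$ of~\cite{PMALM}. Let $\hat P$ be the matrix of attitudes. An {\it equilibrium} is a pair $(\mathbf s,\hat P)$ at which nobody can raise her happiness by changing her strategy, or by changing her attitudes.

A {\it law} assigns a rate $\lambda_{i,j}=\lambda_{j,i}\in[0,1]$ to each link. Call a profile $\mathbf s^\circ$ {\it efficient} if it maximizes $\sum_i\pi_i$. When $\mathbf s^\circ$ is the norm, an individual who plays $s_i$ has her payoff reduced by the fine
\begin{equation}
\sum_{j\in\partial_i}\lambda_{i,j}\,\big[\pi_j(\mathbf s^\circ)-\pi_j(s_i,s^\circ_{-i})\big]_+ ,
\end{equation}
where $[x]_+=\max(x,0)$. Thus she pays a fraction $\lambda_{i,j}$ of the harm she does to $j$. The law is {\it adequate} for a society if, in every game, every efficient norm is part of an equilibrium under these fines. Our object of study is the least enforcement
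\begin{equation}
L(G,\delta)=\inf\big\{\langle\lambda\rangle:\ \lambda\text{ is adequate for some society satisfying Eq.~\eqref{eq:budget}}\big\}.
\end{equation}

Some remarks on this definition:
\begin{itemize}
\item Selfish individuals need $\lambda_{i,j}=1$ on every link. So $L$ is the part of the Hobbesian state that concern for others cannot replace.
\item The infimum ranges over all statuses. A lower bound on $L$ therefore holds at every level of well-being.
\item Our lower bounds use only the {\it helping game}, a prisoner's dilemma on each link. Everyone chooses which neighbors to help, and each act of help costs $\gamma\in(0,1)$ and gives $1$ to the recipient. A common affine map brings the payoffs into $[0,1]$. The only efficient profile is universal help.
\end{itemize}

We shall compare $L$ with two geometric quantities. Given a partition of $\N$ into {\it communities}, call a link {\it cut} if its ends lie in different communities, and {\it internal} otherwise. Let $\kappa_M(G)$ be the least fraction of links cut by a partition into communities of at most $M$ members. For a sequence of networks $G_1,G_2,\dots$ put
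\begin{equation}
\kappa=\lim_{M\to\infty}\ \limsup_{t\to\infty}\ \kappa_M(G_t).
\end{equation}
The sequence is hyperfinite when $\kappa=0$. The second quantity charges for the size of communities instead of bounding it. Give the members of each community shares $\mu_i>0$ that add up to one, and let
\begin{equation}\label{eq:Phi}
\Phi(G,\delta)=\frac1m\ \inf\Big[\#\{\text{cut links}\}+\sum_{\text{internal links }ij}\frac{\delta}{\min(\mu_i,\mu_j)}\Big],
\end{equation}
where the infimum is over partitions and shares. One may think of $\mu_i$ as the part of the community's attention that goes to $i$. With equal shares, a link inside a community $C$ costs $\delta|C|$.

\section{General results}

Write $a_i=1-q_i$, and let $b_{i,j}$ be the elements of $(1-\hat P)^{-1}$. Then $u_i=\sum_jb_{i,j}(a_j\pi_j+h_j)$, and $b_{i,i}>0$~\cite{PMALM}. At given attitudes, $i$ therefore chooses her strategy to maximize
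\begin{equation}\label{eq:r}
\pi_i+\sum_{j\ne i}r_{i,j}\pi_j,\qquad r_{i,j}=\frac{b_{i,j}a_j}{b_{i,i}a_i}.
\end{equation}

Consider a random walk that steps from $i$ to $j$ with probability $|p_{i,j}|$, and dies with the remaining probability, which is at least $\delta$. Let $f_{i,j}$ be the probability that the walk started at $i$ ever visits $j$, with $f_{i,i}=1$. Let $g_{i,j}$ be its expected number of visits to $j$. Then
\begin{equation}\label{eq:walk}
f_{i,j}\le g_{i,j}=f_{i,j}\,g_{j,j},\qquad\sum_jg_{i,j}\le\frac1\delta .
\end{equation}
We measure the feedback between two individuals by $\rho_{i,j}=\sqrt{f_{i,j}f_{j,i}}$.

\begin{proposition}\label{prop:hamilton}
The law has to supply what feedback does not.
\begin{itemize}
\item[(a)] If $i$ and $j$ help each other in an equilibrium of the helping game, with universal help as the norm, then $\lambda_{i,j}+\rho_{i,j}\ge\gamma$.
\item[(b)] If $1-\lambda_{i,j}\le r_{i,j}\le1$ for all $j\in\partial_i$, then in no game does $i$ gain by departing from an efficient norm. The condition $r_{i,j}\le1$ is not needed for departures that benefit no neighbor.
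\end{itemize}
\end{proposition}

\begin{proof}
(a) Withholding help from $j$ saves $\gamma$, incurs the fine $\lambda_{i,j}$, and takes $1$ from $j$. Hence $\lambda_{i,j}+r_{i,j}\ge\gamma$, and likewise with $i$ and $j$ exchanged. Splitting paths at their first visit to $j$ shows that $b_{i,j}/b_{j,j}$ is the sum, over paths from $i$ that reach $j$ only at their last step, of the products of the attitudes along the path. So $|b_{i,j}/b_{j,j}|\le f_{i,j}$. The factors $a_i$ and $a_j$ cancel in
\[
r_{i,j}r_{j,i}=\frac{b_{i,j}}{b_{j,j}}\,\frac{b_{j,i}}{b_{i,i}}\le\rho_{i,j}^2 ,
\]
and therefore $\min(r_{i,j},r_{j,i})\le\rho_{i,j}$.

(b) Let the departure change the payoffs by $x_i$ and $x_j$, $j\in\partial_i$, before fines. Efficiency gives $x_i\le-\sum_jx_j$. So the objective~\eqref{eq:r}, net of the fine, changes by at most
\[
\sum_{j\in\partial_i}\big\{(r_{i,j}-1)x_j-\lambda_{i,j}[-x_j]_+\big\}.
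\]
Terms with $x_j\le0$ are nonpositive because $r_{i,j}\ge1-\lambda_{i,j}$. Terms with $x_j>0$ are nonpositive because $r_{i,j}\le1$.
\end{proof}

Part (a) is a form of Hamilton's rule. Averaging it over links and letting $\gamma\to1$ gives
\begin{equation}\label{eq:lower}
L(G,\delta)\ge1-\sup_{\hat P}\langle\rho\rangle ,
\end{equation}
where $\hat P$ ranges over all matrices that satisfy Eq.~\eqref{eq:budget}. It makes no difference how attitudes are formed, or whether they change from one game to another.

Part (b) gives upper bounds. Choose any set of links and give them weights $c_{i,j}>0$. Let $T_{i,j}$ be the expected time for a round trip from $i$ to $j$ and back, for the walk that follows these links in proportion to their weights and never dies. In Appendix~\ref{app:build} we construct a society whose equilibrium attitudes are unique, are the same in all games, and satisfy
\begin{equation}\label{eq:build}
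0\le r_{i,j}\le1\ \text{ on all links},\qquad r_{i,j}\ge1-\delta T_{i,j}\ \text{ on the chosen links}.
\end{equation}
The law with rate $\min(1,\delta T_{i,j})$ on the chosen links and rate $1$ elsewhere is then adequate. To estimate $T_{i,j}$ we read the weights as conductances and use three classical facts about the effective resistance $R_{i,j}$~\cite{LP}. In a connected component $D$ whose conductances add up to $c_D$,
\begin{equation}\label{eq:foster}
T_{i,j}=2c_DR_{i,j},\qquad\sum_{\text{links }ij\text{ of }D}c_{i,j}R_{i,j}=|D|-1 ,
\end{equation}
and removing links never lowers a resistance. We can now state the main result.

\begin{proposition}\label{prop:main}
The least enforcement is the fraction of links between communities. For every network $G$, all $\delta,\varepsilon\in(0,1)$ and all $M\ge1$,
\begin{equation}\label{eq:main}
\kappa_{M^*}(G)-\varepsilon\ \le\ L(G,\delta)\ \le\ \kappa_M(G)+2\delta M,\qquad M^*=\frac{2^{11}}{\varepsilon^5\delta^3}.
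\end{equation}
Consequently, for every sequence of networks,
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\ \limsup_{t\to\infty}\ L(G_t,\delta)=\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Appendix~\ref{app:forest} proves that, for every $\hat P$ satisfying Eq.~\eqref{eq:budget} and every subgraph $\Gamma$ of $G$ with at least one link, the average of $\rho$ over the links of $\Gamma$ obeys
\begin{equation}\label{eq:forest}
\langle\rho\rangle_\Gamma\le1-\kappa_{M^*}(\Gamma)+\varepsilon .
\end{equation}
With $\Gamma=G$, this and Eq.~\eqref{eq:lower} give the lower bound. For the upper bound, take a partition that attains $\kappa_M(G)$ and put unit weights on its internal links. By Eq.~\eqref{eq:foster}, the average of $T_{i,j}$ over the links of a component $D$ is $2(|D|-1)\le2M$. Now apply Eq.~\eqref{eq:build}.

Since $\kappa_M$ decreases with $M$, the lower bound gives $\limsup_tL(G_t,\delta)\ge\kappa$ for every $\delta$. Letting $t\to\infty$, $\delta\to0$ and $M\to\infty$ in the upper bound, in this order, proves Eq.~\eqref{eq:limit}.
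\end{proof}

In the limit, then, a very simple arrangement is optimal. People care only for members of their own community, and the law applies in full to dealings between communities. The next result shows that this arrangement is close to optimal before any limit is taken.

\begin{proposition}\label{prop:phi}
Closed communities are optimal up to an absolute constant. For every network $G$ and every $\delta\in(0,1)$,
\begin{equation}
\tfrac1{12}\,\Phi(G,\delta)\ \le\ L(G,\delta)\ \le\ 8\,\Phi(G,\delta).
\end{equation}
\end{proposition}

\begin{proof}
Appendix~\ref{app:loops} proves that every $\hat P$ satisfying Eq.~\eqref{eq:budget} obeys
\begin{equation}\label{eq:loops}
\Phi(G,\delta)\le6\,\langle1-\rho^2\rangle .
\end{equation}
Since $1-\rho^2\le2(1-\rho)$, Eq.~\eqref{eq:lower} gives the lower bound.

For the upper bound, fix a partition and shares. Say that an internal link has class $\ell\ge0$ if $2^{-\ell}\le\min(\mu_i,\mu_j)<2^{1-\ell}$. In a given community, let $m_\ell$ be the number of links of class $\ell$, and $n_\ell$ the number of members with $\mu_i\ge2^{-\ell}$. Give each link of class $\ell$ the weight $c_\ell=n_\ell2^{-\ell}/m_\ell$. The total weight in the community is at most $\sum_\ell n_\ell2^{-\ell}\le2\sum_i\mu_i=2$, so $T_{i,j}\le4R_{i,j}$. The links of class $\ell$ touch at most $n_\ell$ individuals. Removing all other links and applying Eq.~\eqref{eq:foster}, we find
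\[
\sum_{\text{class }\ell}R_{i,j}\le\frac{n_\ell}{c_\ell}=m_\ell2^\ell\le\sum_{\text{class }\ell}\frac2{\min(\mu_i,\mu_j)}.
\]
Hence the rates $\delta T_{i,j}$ add up to at most $8$ times the sum in Eq.~\eqref{eq:Phi}.
\end{proof}

A simple consequence of the definition of $\Phi$ will be useful. Splitting a community into its connected components cuts no new link. In a connected community $C$ with at least two members, each $i$ has an internal link that costs at least $\delta/\mu_i$. Each link is counted at most twice in this way, and $\sum_{i\in C}1/\mu_i\ge|C|^2$. So there is a partition into connected communities with
\begin{equation}\label{eq:simple}
\#\{\text{cut links}\}+\frac\delta2\sum_{C:\,|C|\ge2}|C|^2\ \le\ m\,\Phi(G,\delta).
\end{equation}

The role of communities does not depend on our way of measuring enforcement, because it persists when there is no law.

\begin{proposition}\label{prop:nolaw}
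Without a law, costly mutual help requires communities. Consider the helping game with cost $\gamma\in(0,1)$ and $\lambda=0$, and let $M^*$ be as in Eq.~\eqref{eq:main}.
\begin{itemize}
\item[(a)] In any equilibrium of any society, the fraction of links with mutual help is at most $[1-\kappa_{M^*}(G)+\varepsilon]/\gamma$. Moreover, some partition into communities of at most $M^*$ members has a fraction at least $\gamma-\varepsilon$ of these links as internal links.
\item[(b)] If $\delta M^2<1-\gamma$, there is a society whose unique equilibrium has mutual help on a fraction $1-\kappa_M(G)$ of the links.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By Proposition~\ref{prop:hamilton}, $\rho_{i,j}\ge\gamma$ on every link with mutual help. Apply Eq.~\eqref{eq:forest} first to $G$, and then to the graph formed by these links.

(b) Put unit weights on the internal links of a partition that attains $\kappa_M(G)$. On these links $R_{i,j}\le1$, so $T_{i,j}\le M^2$ and $r_{i,j}>\gamma$. Helping is then strictly better than not helping. On cut links $r_{i,j}=0$, and it is strictly worse.
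\end{proof}

Along a sequence of networks, take the lower limit of the largest attainable fraction of mutual help, and then let $\delta\to0$. The result lies between $1-\kappa$ and $(1-\kappa)/\gamma$. So nearly universal help is attainable at every $\gamma<1$ if and only if the sequence is hyperfinite.

The societies used so far have community membership written into the sets $A_i$. The instrument proposed in~\cite{PMALM} is status alone. To test it, let degrees be at most $\Delta$ and give everyone the same trade-off:
\begin{equation}\label{eq:anon}
q_i=\sum_{j\in\partial_i}|p_{i,j}|,\qquad A_i=\big\{\vec p_i:\ \eta\,|p_{i,j}|\le1-q_i\ \text{ for all }j\in\partial_i\big\},\qquad\eta=\frac{\Delta\delta}{1-\delta}.
\end{equation}
The cost is linear, as in~\cite{PMALM}, but no neighbor may weigh more than $1/\eta$ times one's own payoff. This implies Eq.~\eqref{eq:budget}, and it makes no distinction among neighbors. Call a game with an efficient norm a {\it dilemma} if no unilateral departure from the norm benefits a neighbor. The helping game is a dilemma. So is the common good game of~\cite{PMALM}, when universal effort is efficient.

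\begin{proposition}\label{prop:status}
Differences in status can draw the boundaries. Let degrees be at most $\Delta$, let $\delta\le1/2$, and let all individuals have the trade-off~\eqref{eq:anon}.
\begin{itemize}
\item[(a)] For a nonempty open set of status vectors, a law with $\langle\lambda\rangle\le48\Delta^2L(G,\delta)$ makes the norm part of an equilibrium in every dilemma.
\item[(b)] If $\eta M^2<1-\gamma$, then for a nonempty open set of status vectors, every equilibrium of the helping game without fines has mutual help on a fraction at least $1-\Delta\kappa_M(G)$ of the links.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:status}. It relies on the tendency, identified in~\cite{PMALM}, to care for those who are happier. A thin layer of less happy individuals is ignored by those on either side of it, whose concern is thereby turned inward. We restrict (a) to dilemmas because the individuals in this layer can be so devoted to their neighbors that they would make wasteful sacrifices for them.

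\section{Illustrative cases}

\subsection{Dense and tree-like networks}

Since $\rho_{i,j}\le(f_{i,j}+f_{j,i})/2$, Eqs.~\eqref{eq:walk} and~\eqref{eq:lower} give
\[
L(G,\delta)\ge1-\frac{1-\delta}{\delta k}
\]
for any network of mean degree $k$. At fixed $\delta$, a large fully connected population needs almost as much enforcement as a selfish one.

Having few neighbors is not a remedy by itself. Consider a growing sequence of connected networks with degrees at most $\Delta$ and mean degree tending to $k$. Suppose that only $o(n)$ individuals lie on cycles of any fixed length. Then
\begin{equation}
\lim_{\delta\to0}\ \limsup_{t\to\infty}\ L(G_t,\delta)=1-\frac2k .
\end{equation}
Indeed, all but $o(n)$ communities of size at most $M$ are forests, so at most $n+o(n)$ links are internal. Conversely, take a rooted spanning tree and repeatedly detach a minimal subtree with more than $(M-1)/\Delta$ nodes. The pieces have at most $M$ nodes, and at most $\Delta n/(M-1)$ links of the tree are cut. Hence $\kappa=1-2/k$.

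This applies with high probability to random $k$-regular networks with $k\ge3$. With six neighbors each, two thirds of the Leviathan remain. It also applies to a small world made of a ring and a random matching of $\phi n$ shortcuts. There the limit is $\phi/(1+\phi)$, which is exactly the fraction of links that are shortcuts.

\subsection{Lattices}

Let $G$ be the periodic $d$-dimensional lattice whose side is at least $\max(3,\delta^{-1/(d+1)})$. Then, up to factors that depend only on $d$,
\begin{equation}\label{eq:lattice}
L(G,\delta)\asymp\delta^{1/(d+1)} .
\end{equation}
The upper bound follows from Eq.~\eqref{eq:main}, using boxes with sides of order $\delta^{-1/(d+1)}$. For the lower bound we use Eq.~\eqref{eq:simple}. A set $C$ with $|C|\le n/2$ has at least $|C|^{1-1/d}$ boundary links~\cite{BL}. If $|C|\ge2$, it therefore contributes at least $\frac12(|C|^{-1/d}+\delta|C|)\ge\frac12\delta^{1/(d+1)}$ per member, and a singleton contributes at least $\frac12$. A community with $|C|>n/2$ contributes at least $\delta n/4\ge\frac14\delta^{1/(d+1)}$ per member. Since $m=dn$, Proposition~\ref{prop:phi} gives the claim.

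The optimal order is thus reached by communities of about $\delta^{-d/(d+1)}$ members. Planar networks of bounded degree have $\kappa_M=O(M^{-1/2})$~\cite{LT}, so for all of them $L=O(\delta^{1/3})$.

\subsubsection{Generalized and selective preferences}

Ref.~\cite{PMALM} considers two specific societies, which we can now compare with the optimum. Under {\it generalized} preferences each individual treats all her neighbors alike, so on the lattice $|p_{i,j}|\le(1-\delta)/2d$. Whatever the statuses, $\rho_{i,j}\le f$, where $f$ is the probability that a simple random walk, killed with probability $\delta$ per step, visits a given neighbor. By Proposition~\ref{prop:hamilton}, an adequate law has $\lambda_{i,j}\ge1-f$ on every link. This rate suffices when statuses are high enough for everyone to be prosocial, since then $r_{i,j}=f$.

For this walk $g_{i,i}=1/[1-(1-\delta)f]$. On large lattices, therefore, $1-f$ vanishes with $\delta$ exactly when the walk is recurrent. The classical estimates of the lattice Green function~\cite{Spitzer} give
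\[
1-f\sim\frac{\pi}{\log(1/\delta)}\quad(d=2),\qquad\qquad1-f\to0.659\ldots\quad(d=3).
\]
The optimal orders are $\delta^{1/3}$ and $\delta^{1/4}$. In three dimensions, concern that is spread evenly drifts away and mostly fails to come back, and no rise in well-being repairs this.

Under {\it selective} preferences, all attitudes satisfying Eq.~\eqref{eq:budget} are available, at cost $q_i=\sum_j|p_{i,j}|/(1-\delta)$. Suppose all statuses equal $h\ge\delta/(1-\delta)$. By Eq.~\eqref{eq:bellman} below, everyone's happiness is $h/\delta$, and every nonnegative $\hat P$ with row sums $1-\delta$ is in equilibrium. For $d\ge2$ and a lattice of even side, use boxes with even sides and choose in each a cycle through all its members. Let each individual care only for her successor on the cycle. Then $1-\delta|C|\le r_{i,j}\le1$ inside a box $C$, and the order~\eqref{eq:lattice} is attained. Unlike the equilibria of Proposition~\ref{prop:status}, this construction relies on exact ties in happiness.

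\section{Conclusions}

For individuals whose total concern is bounded away from one, the network decides whether happiness can replace the law. If it divides into bounded communities with few links between them, suitable societies need almost no enforcement once $\delta$ is small. Otherwise a definite amount of enforcement remains, which no statuses and no trade-off between payoff and concern can remove. The suggestion of~\cite{PMALM} thus holds in a qualified form on lattices and planar networks of bounded degree, and fails on random regular networks and on the small worlds considered above.

The results also give a theoretical reason for Ostrom's emphasis on boundaries. Nothing in Eq.~\eqref{eq:u} mentions groups. Yet by Proposition~\ref{prop:nolaw}, whenever help that costs nearly as much as it gives is exchanged without a law, most of it lies within groups whose size is bounded independently of the population.

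These conclusions have limits. The interdependence of happiness is linear, all links count equally, and there is no reputation or repeated play. An adequate law makes the efficient outcome an equilibrium, but in a general game it need not be the only one. Finally, our upper bounds choose the communities, or the statuses that induce them, with knowledge of the network. We have not shown that a population finds such boundaries on its own, and it would be interesting to know whether a natural dynamics of status leads to them.

\appendix

\section{Equilibrium attitudes and the proof of Eq.~(\ref{eq:build})}\label{app:build}

Fix the payoffs, and let $u$ be the happiness under $\hat P$. Put
\[
V_i(\vec p\,;u)=[1-q_i(\vec p\,)]\pi_i+\vec p\cdot u .
\]
Suppose $i$ replaces $\vec p_i$ by $\vec p_i{}'$, and mark the new quantities with primes. By Eq.~\eqref{eq:u}, the vector $(1-\hat P')(u'-u)$ vanishes except in position $i$, where it equals $V_i(\vec p_i{}';u)-V_i(\vec p_i;u)$. Hence
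\[
u_i'-u_i=b'_{i,i}\,\big[V_i(\vec p_i{}';u)-V_i(\vec p_i;u)\big].
\]
This is the policy improvement identity of dynamic programming, and Proposition~1 of~\cite{PMALM} is its infinitesimal form. As $b'_{i,i}>0$, attitudes are in equilibrium if and only if each $\vec p_i$ maximizes $V_i(\cdot\,;u)$. In that case
\begin{equation}\label{eq:bellman}
u_i=h_i+\max_{\vec p\in A_i}V_i(\vec p\,;u)\qquad\text{for all }i .
\end{equation}
The right-hand side is a contraction of modulus $1-\delta$ in the maximum norm. So Eq.~\eqref{eq:bellman} has a unique solution, and any choice of maximizers at that solution gives equilibrium attitudes. Since $0\in A_i$, the solution satisfies $u_i\ge\pi_i+h_i$.

Now take weights $c_{i,j}$, equal to zero on links that are not chosen, and put $c_i=\sum_jc_{i,j}$. If $c_i=0$, let $A_i=\{0\}$. For the others, fix $\alpha>0$ smaller than every positive $c_i$ and let
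\[
p_{i,j}=p_i\frac{c_{i,j}}{c_i},\qquad|p_i|\le1-\delta,\qquad q_i=\Big(1-\frac\alpha{c_i}\Big)\frac{|p_i|}{1-\delta}.
\]
This is a weighted version of the generalized preferences of~\cite{PMALM}. Take any statuses $h_i\ge1/(1-\delta)$. Every $u_j$ is then at least $1/(1-\delta)$, which exceeds the marginal cost $(1-\alpha/c_i)\pi_i/(1-\delta)$. So the unique maximizer is $p_i=1-\delta$, whatever the payoffs, and $a_i=\alpha/c_i$.

Since $c_ip_{i,j}$ is symmetric, so is $c_ib_{i,j}$. Hence $b_{i,j}a_j=b_{j,i}a_i$, both sides being zero when $i$ and $j$ are not connected by chosen links. It follows that $r_{i,j}=b_{j,i}/b_{i,i}=f_{j,i}\in[0,1]$. On a chosen link, let $\tau$ be the time that the undying walk takes from $j$ to $i$. Then $f_{j,i}=\Exp(1-\delta)^\tau\ge1-\delta\,\Exp\tau\ge1-\delta T_{i,j}$. This proves Eq.~\eqref{eq:build}.

\section{Random forests and the proof of Eq.~(\ref{eq:forest})}\label{app:forest}

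We group individuals into the trees of a random forest generated by the walk. A tree can be huge if it contains someone for whom a great many people care, so we first set such individuals aside.

Let $\Gamma$ have $m'$ links, and let $U$ be the set of their ends, so that $|U|\le2m'$. Put
\[
\theta=\frac\varepsilon4,\qquad w^*=\frac2{\theta^3\delta^2},\qquad w_x=\sum_{i\in U}f_{i,x}\quad(x\in\N).
\]
Note that $M^*=w^*/(\theta^2\delta)$. Eq.~\eqref{eq:walk} and the inequality $f_{i,y}\ge f_{i,x}f_{x,y}$ give
\begin{equation}\label{eq:w}
\sum_xw_x\le\frac{2m'}\delta,\qquad w_y\ge w_xf_{x,y}.
\end{equation}

\paragraph{Good links.} Call a link $ij$ of $\Gamma$ {\it strong} if $\rho_{i,j}\ge\theta$, and {\it good} if in addition $w_i,w_j\le w^*$. A strong link has $f_{i,j},f_{j,i}\ge\theta^2$, so nobody belongs to more than $1/(\theta^2\delta)$ strong links. By Eq.~\eqref{eq:w}, at most $\theta^3\delta m'$ individuals have $w_x>w^*$. Hence at most $\theta m'$ strong links fail to be good, and
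\begin{equation}\label{eq:good}
\sum_{\text{good }ij}\rho_{i,j}\ge m'\big(\langle\rho\rangle_\Gamma-2\theta\big).
\end{equation}
Let $Z=\{x:w_x>w^*/\theta\}$. Modify the walk so that it also dies on entering $Z$, and let $f'\le f$ be the new hitting probabilities. If $ij$ is good and $x\in Z$, then $f_{x,j}\le w_j/w_x\le\theta$. The Markov property at the first visit to $Z$ gives $f'_{i,j}\ge f_{i,j}-\theta$, and likewise $f'_{j,i}\ge f_{j,i}-\theta$.

\paragraph{The forest.} Go through $\N\setminus Z$ in some order. From each individual not yet in the forest, run the modified walk until it dies or meets the forest. Erase its loops in chronological order, and add the remaining path to the forest. Wilson's theorem~\cite{Wilson}, which holds for any finite Markov chain that is eventually absorbed, says that the law of the resulting forest does not depend on the order. Write $i\sim j$ if $i$ and $j$ are in the same tree.

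Let $ij$ be good. Begin the order with $j$ and then $i$. If the walk from $i$, run until its death, would visit $j$, then it meets the path of $j$ and joins her tree. So $\Prob(i\sim j)\ge f'_{i,j}$, and by symmetry
\[
\Prob(i\sim j)\ge\max(f'_{i,j},f'_{j,i})\ge\rho_{i,j}-\theta .
\]
Next, for $x\in U\setminus Z$, begin the order with $i$ and then $x$. Given the path of $i$, the probability that $x\sim i$ is at most the sum of $f_{x,y}$ over the nodes $y$ of that path. The path has at most $1/\delta$ nodes on average, and each has $w_y\le w^*/\theta$. Summing over $x$, the tree of $i$ contains on average at most $w^*/(\theta\delta)=\theta M^*$ members of $U$. It contains more than $M^*$ of them with probability at most $\theta$.

\paragraph{The partition.} Take as communities the intersections of the trees with $U$, whenever they have at most $M^*$ members, and leave everyone else alone. A good link is internal with probability at least $\rho_{i,j}-2\theta$. By Eq.~\eqref{eq:good}, the expected fraction of links of $\Gamma$ that are internal is at least $\langle\rho\rangle_\Gamma-4\theta$. This fraction never exceeds $1-\kappa_{M^*}(\Gamma)$, which proves Eq.~\eqref{eq:forest}.

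\section{Random loops and the proof of Eq.~(\ref{eq:loops})}\label{app:loops}

Let $\hat Q$ have elements $|p_{i,j}|$. A {\it loop} of length $\ell$ is a sequence $\omega=(x_1,\dots,x_\ell)$ of individuals. Its weight is $Q(\omega)=|p_{x_1,x_2}p_{x_2,x_3}\cdots p_{x_\ell,x_1}|$. Draw a Poisson process of loops $\omega$ with marks $z\in(0,1)$, with intensity
\[
2\,Q(\omega)\,z^{\ell-1}\,dz .
\]
Each individual {\it joins} the loop with the highest mark among those that pass through her. Those who join the same marked loop form a community, and those on no loop stay alone. Write $i\sim j$ if $i$ and $j$ are in the same community, and define the shares by
\[
\mu_i=g_{i,i}\Big/\sum_{x\sim i}g_{x,x}.
\]
We show that the expected cost of each link $ij$ in Eq.~\eqref{eq:Phi} is at most $6(1-\rho_{i,j}^2)$.

\paragraph{Counting loops.} For $S\subseteq\N$, the mean number of loops inside $S$ with mark at most $z$ is
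\[
2\sum_{\ell\ge1}\frac{z^\ell}\ell\,{\rm tr}\,\hat Q_S^\ell=-2\log\det(1-z\hat Q_S),
\]
where $\hat Q_S$ is the restriction of $\hat Q$ to $S$. This is finite for $z\le1$. Subtract the same expression for $S\setminus\{i\}$ and use Cramer's rule. The mean number of these loops that pass through $i$ is then $2\log[(1-z\hat Q_S)^{-1}]_{i,i}$. These identities are standard~\cite{LeJan}.

Fix any $i\ne j$, and consider the paths that leave $i$ and end at their first return to $i$. Count a path of length $\ell$ with its probability times $z^\ell$. Let $X(z)$ be the total for the paths that avoid $j$, and $Y(z)$ the total for those that visit $j$. Taking $S=\N$ and $S=\N\setminus\{j\}$, the mean numbers of loops with mark at most $z$ are
\begin{align}
&-2\log[1-X(z)-Y(z)]&&\text{for loops through }i,\label{eq:all}\\
&-2\log[1-X(z)]&&\text{for loops through $i$ that avoid }j.\label{eq:avoid}
\end{align}
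Write $X=X(1)$ and $Y=Y(1)$. Now $\rho_{i,j}^2=f_{i,j}f_{j,i}$ is the probability that the walk from $i$ reaches $j$ and later returns to $i$. This equals $(1+X+X^2+\dots)Y$. Therefore
\begin{equation}\label{eq:XY}
1-\rho_{i,j}^2=\frac{1-X-Y}{1-X}\ \ge\ 1-X-Y=\frac1{g_{i,i}}.
\end{equation}

\paragraph{Few links are cut.} Individual $i$ joins a loop through her with mark $z$ when no other loop through her has a higher mark. By Eqs.~\eqref{eq:all} and~\eqref{eq:avoid}, the probability that she joins a loop that avoids $j$ is
\[
\int_0^1\frac{2X'(z)}{1-X(z)}\left[\frac{1-X-Y}{1-X(z)-Y(z)}\right]^2dz .
\]
Use $X(z)\le X$ in the first denominator and $Y(z)\le Y$ in the second, and substitute $\xi=X(z)$. The integral is at most
\[
\frac{2(1-X-Y)^2}{1-X}\int_0^X\frac{d\xi}{(1-\xi-Y)^2}
=2(1-\rho_{i,j}^2)-\frac{2(1-X-Y)^2}{(1-X)(1-Y)} .
\]
The probability that no loop passes through $i$ is $(1-X-Y)^2$, which is smaller than the term subtracted. So $i$ joins a loop through $j$, except with probability at most $2(1-\rho_{i,j}^2)$. The same holds with $i$ and $j$ exchanged. If each joins a loop through the other, each of the two loops has a mark at least as high as the other's. Marks are almost surely distinct, so the loops coincide. Hence
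\begin{equation}\label{eq:cut}
\Prob(i\not\sim j)\le4(1-\rho_{i,j}^2).
\end{equation}

\paragraph{Communities are not too large.} By Eqs.~\eqref{eq:all}--\eqref{eq:XY}, the probability that no loop passes through both $i$ and $x\ne i$ is $(1-\rho_{i,x}^2)^2$. So $\Prob(x\sim i)\le2\rho_{i,x}^2\le2f_{i,x}$, and this also holds for $x=i$. Using Eqs.~\eqref{eq:walk} and~\eqref{eq:XY},
\begin{equation}\label{eq:size}
\Exp\,\frac\delta{\mu_i}=\frac\delta{g_{i,i}}\sum_x\Prob(x\sim i)\,g_{x,x}\le\frac{2\delta}{g_{i,i}}\sum_xg_{i,x}\le\frac2{g_{i,i}}\le2(1-\rho_{i,j}^2).
\end{equation}
Name the ends of a link so that $g_{i,i}\le g_{j,j}$. Whenever the link is internal, $\min(\mu_i,\mu_j)=\mu_i$. Its expected cost is therefore at most the sum of~\eqref{eq:cut} and~\eqref{eq:size}. Averaging over links proves Eq.~\eqref{eq:loops}.

\section{On the proof of Proposition~\ref{prop:status}}\label{app:status}

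\paragraph{Optimal attitudes.} Under the trade-off~\eqref{eq:anon}, $a_i+\sum_j|p_{i,j}|=1$ and $a_i\ge\delta$. Suppose that all $u_j$ are positive, and let $v_i$ be the unique solution of
\[
\eta\,(v_i-\pi_i)=\sum_{j\in\partial_i}[u_j-v_i]_+ .
\]
For every $\vec p_i\in A_i$,
\[
V_i(\vec p_i;u)-v_i\le a_i(\pi_i-v_i)+\sum_j|p_{i,j}|(u_j-v_i)\le a_i\Big(\pi_i-v_i+\frac1\eta\sum_j[u_j-v_i]_+\Big)=0 .
\]
Equality holds when $p_{i,j}=a_i/\eta$ for the neighbors with $u_j>v_i$, and $p_{i,j}=0$ for the rest. So $v_i$ is the maximum in Eq.~\eqref{eq:bellman}. This maximizer is unique if no $u_j$ equals $v_i$, and every maximizer is nonnegative.

\paragraph{Choosing the statuses.} Take a partition into connected communities. Form a set $W$ by picking one end of each cut link, and call the individuals outside $W$ {\it members}. Each connected component of members lies within one community. Let $d_i$ be the number of neighbors of $i$ who are members.

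For a large number $H$, put $u_i^\circ=H$ for members and $u_i^\circ=H/(1+2\eta)$ on $W$. Let $v_i^\circ$ be the value of $v_i$ at $u^\circ$ and zero payoffs, and set $h_i=u_i^\circ-v_i^\circ$. Then $u^\circ$ solves Eq.~\eqref{eq:bellman} at zero payoffs. For a member with $d_i\ge1$,
\[
\frac H{1+2\eta}<v_i^\circ=\frac{Hd_i}{d_i+\eta}<H ,
\]
and both gaps are proportional to $H$.

For payoffs in $[0,1]$, the right-hand side of Eq.~\eqref{eq:bellman} maps the cube $\|u-u^\circ\|_\infty\le1$ into itself, because $a_i+\sum_j|p_{i,j}|=1$. So the solution lies in this cube, and $|v_i-v_i^\circ|\le1$. Changing the statuses by less than $\delta$ moves $u$ and $v$ by less than a further unit. For large $H$, the strict inequalities therefore persist in every game and on an open set of statuses. Each member with $d_i\ge1$ cares for exactly her member neighbors, with $p_{i,j}=1/(d_i+\eta)$ and $a_i=\eta/(d_i+\eta)$.

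\paragraph{Behavior.} Let $D$ be a component of members with $|D|\ge2$. On $D$ the matrix $(d_i+\eta)p_{i,j}$ is symmetric, and $a_i$ is inversely proportional to $d_i+\eta$. As in Appendix~\ref{app:build}, this gives $r_{i,j}=f_{j,i}$. The walk is the simple random walk on $D$, killed with probability at most $\eta$ per step. So $r_{i,j}\ge1-\eta T_{i,j}$, where $T_{i,j}$ refers to unit weights on $D$. On the links that touch $W$ we have $r_{i,j}\ge0$, and their number is at most $\Delta$ times the number of cut links.

For (a), start from the partition of Eq.~\eqref{eq:simple}. Set the rate to $1$ on links that touch $W$, and to $\min(1,\eta T_{i,j})$ elsewhere. By Proposition~\ref{prop:hamilton}(b), this sustains the norm in every dilemma. By Eq.~\eqref{eq:foster}, the times $T_{i,j}$ add up to at most $\Delta|D|^2$ over the links of $D$. Also $\eta\le2\Delta\delta$. Hence
\[
m\langle\lambda\rangle\le\Delta\,\#\{\text{cut links}\}+2\Delta^2\delta\sum_{C:\,|C|\ge2}|C|^2\le4\Delta^2m\,\Phi\le48\Delta^2m\,L .
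\]
For (b), start from a partition into connected communities that attains $\kappa_M(G)$. On every link between members, $T_{i,j}\le M^2$ and so $r_{i,j}>\gamma$. Both ends of every such link help in every equilibrium.

\end{document}
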